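\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Curvature and the Least Bias of Estimators\\ under Sublinear Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin and Peng showed that a maximal distribution can be estimated without bias from a maximally distributed sample. We take instead a general i.i.d.\ sample of size $n$ with values in a compact set, and estimate the value of its limiting maximal distribution at a smooth test function $\varphi$. We prove that every estimator has worst-case bias at least $(\kappa-o(1))/(4n)$, where $\kappa$ is an explicit total curvature of the level sets of $\varphi$. If $\varphi$ has no critical point, we construct an estimator that attains this constant within a factor of two, and attains it exactly when $\varphi$ is also quasi-convex or quasi-concave. In particular, the upper and lower variances have no unbiased estimators, and for data in $[0,1]$ their least bias is asymptotic to $1/(8n)$. For the upper variance, the sample variance with divisor $n-\frac12$ has asymptotically the least relative bias among all estimators.

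\medskip
{\bf Keywords:} sublinear expectation, maximal distribution, minimax bias, upper and lower variance.
\end{abstract}

\section{Introduction}

Sublinear expectations model data whose distribution is uncertain and may change from one observation to the next. By Peng's law of large numbers (LLN) \cite{Peng}, the mean $\bar X_n$ of a bounded i.i.d.\ sample converges in law to a maximal distribution:
\[
\hE[\varphi(\bar X_n)]\longrightarrow M[\varphi]:=\max_{y\in\Gamma}\varphi(y),
\]
where $\Gamma\subset\R^d$ is the convex set of possible means. Many parameters have the form $\pm M[\varphi]$. Linear $\varphi$ give the upper and lower means. Quadratic $\varphi$ give the upper and lower variances of Walley \cite{Walley} and the upper and lower covariances studied by Li, Niu and Zhou \cite{LNZ}.

Jin and Peng \cite{JP} introduced unbiased estimation into this theory. For a maximally distributed sample, they proved that the sample maximum is the largest unbiased estimator of the upper mean. For such a sample, $\max_i\varphi(X_i)$ is unbiased for $M[\varphi]$, whatever $\varphi$ is. For a general sample they proposed an asymptotically unbiased estimator, the maximum of block averages, whose error was bounded by Fang et al.\ \cite{FPSS}. For Lipschitz $\varphi$, the bias of $\varphi(\bar X_n)$ is $O(n^{-1/2})$; see Song \cite{Song} and Hu, Li and Li \cite{HLL}. These are upper bounds for particular statistics. We know of no published lower bound that applies to all estimators.

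In this paper we ask how nearly the unbiasedness of Jin and Peng can be kept for general samples. Classical statistics suggests no obstacle. A polynomial of the mean has an unbiased estimator (Halmos \cite{Halmos}), and for smooth functions the bias can be reduced to high powers of $1/n$ (see Jiao and Han \cite{JH}). So for polynomial $\varphi$, neither uncertainty alone nor noise alone forces any bias. We show that the two together do, and we compute how much.

Let $\beta_n(\varphi)$ be the least worst-case bias of an estimator of $M[\varphi]$ from $n$ observations in a compact set $K$. For a law $P$ on $K$, let $\kappa_+(P)$ and $\kappa_-(P)$ be the sums of the positive and of the negative parts of the curvatures of the level set of $\varphi$ through the mean of $P$, measured against the covariance of $P$ (Definition \ref{def:curv}). For smooth $\varphi$ with no critical point in the convex hull of $K$, we prove that
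\begin{equation}\label{eq:main}
\frac14\sup_P(\kappa_++\kappa_-)\le\liminf_{n\to\infty}n\beta_n\le\limsup_{n\to\infty}n\beta_n\le\frac14\sup_P\big(\sqrt{\kappa_+}+\sqrt{\kappa_-}\big)^2 .
\end{equation}
The two ends coincide when $\varphi$ is quasi-convex or quasi-concave. For saddle-shaped level sets they differ by at most a factor of two, and we do not determine the exact constant. Even then the estimator behind the upper bound can improve on $\varphi(\bar X_n)$ by a factor of order $\sqrt n$, as it does for the covariance.

Section 2 fixes the framework and defines the curvatures. Section 3 proves the lower bound and finds the analogue of Bessel's correction. Section 4 constructs the estimator that gives the upper bound.

\section{Preliminary}

\subsection{Sublinear distributions and independence}

Let $K\subset\R^d$ be compact and not contained in a hyperplane, and let $\cM$ be the set of probability measures on $K$. For $P\in\cM$ we write $P[h]=\int h\,dP$. We denote the mean by $m_P$, the covariance matrix by $\Sigma_P$, and the product law by $P^n$. The letters $c,C$ denote positive constants that do not depend on $n$.

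The sublinear distribution of a $K$-valued random vector $X$ has the form $\hE[h(X)]=\max_{P\in\cP}P[h]$, where $\cP\subset\cM$ is nonempty, convex and weakly compact \cite{Peng}. Every such $\cP$ occurs, and we call it an \textbf{uncertainty set}.

Let $X_1,\dots,X_n$ be i.i.d.\ copies of $X$ in Peng's sense. This means that for $f\in C(K^n)$, the number $\hE_\cP[f]:=\hE[f(X_1,\dots,X_n)]$ is obtained by applying $\max_{P\in\cP}P[\cdot]$ first in $x_n$, then in $x_{n-1}$, and so on. Call a law $Q$ on $K^n$ \textbf{admissible} for $\cP$ if, for each $i$, the conditional law of $x_i$ given $x_1,\dots,x_{i-1}$ belongs to $\cP$. Backward induction, with a nearly maximizing kernel at each step, gives
\begin{equation}\label{eq:rep}
\hE_\cP[f]=\sup\{Q[f]:Q\text{ is admissible for }\cP\}.
\end{equation}

\subsection{Maximal distributions and curvature}

The maximal distribution that the LLN attaches to $\cP$ is
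\[
M_\cP[\varphi]=\max_{P\in\cP}\varphi(m_P).
\]
Unless stated otherwise, $\varphi\in C^\infty(\R^d)$. We call $P\in\cM$ \textbf{nondegenerate} if $\Sigma_P$ is invertible and $\nabla\varphi(m_P)\ne0$.

\begin{definition}\label{def:curv}
For nondegenerate $P$, the \textbf{curvatures} $\lambda_1(P),\dots,\lambda_{d-1}(P)$ are the eigenvalues of the quadratic form $D^2\varphi(m_P)$ on the hyperplane $\{y:\nabla\varphi(m_P)\cdot y=0\}$, relative to the inner product $y^T\Sigma_P^{-1}y'$. We put $\kappa_\pm(P)=\sum_j\lambda_j(P)^\pm$ and
\[
\kappa=\sup_P\big(\kappa_+(P)+\kappa_-(P)\big),\qquad
\bar\kappa=\sup_P\Big(\sqrt{\kappa_+(P)}+\sqrt{\kappa_-(P)}\Big)^2 .
\]
The suprema run over nondegenerate $P$, and are $0$ if there is none.
\end{definition}

We use the following coordinates at a nondegenerate $P$, dropping the subscript. Put $p=\nabla\varphi(m)$, $\sigma^2=p^T\Sigma p$ and $e_0=\Sigma p/\sigma$. Let $e_1,\dots,e_{d-1}$ be a $\Sigma^{-1}$-orthonormal basis of $p^\perp$. Then $e_0,\dots,e_{d-1}$ is a $\Sigma^{-1}$-orthonormal basis of $\R^d$. The functions $\xi_j(x)=e_j^T\Sigma^{-1}(x-m)$ are centered and orthonormal in $L^2(P)$, and
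\begin{equation}\label{eq:coord}
x-m=\sum_{j\ge0}\xi_j(x)e_j,\qquad \Sigma=\sum_{j\ge0}e_je_j^T,\qquad \psi(x):=p\cdot(x-m)=\sigma\xi_0(x).
\end{equation}
It follows that $\sum_j|\lambda_j|\le\|D^2\varphi(m)\|\tr\Sigma$. Hence $\kappa\le\bar\kappa\le2\kappa<\infty$.

\section{Main result}

\begin{definition}
The \textbf{bias} of an estimator $f\in C(K^n)$ at $\cP$ is $\hE_\cP[f]-M_\cP[\varphi]$. The \textbf{least bias} is
\[
\beta_n(\varphi)=\inf_{f\in C(K^n)}\ \sup_{\cP}\ \big|\hE_\cP[f]-M_\cP[\varphi]\big|,
\]
where $\cP$ runs over all uncertainty sets.
\end{definition}

Zero bias is unbiasedness in the sense of \cite{JP}. As in that paper, an estimator $f$ of a lower parameter $\min_{P\in\cP}\varphi(m_P)$ is judged by $-\hE_\cP[-f]$, so the least bias for that parameter is $\beta_n(-\varphi)$.

The idea of the lower bound is as follows. Small bias at all singletons $\cP=\{P\}$ nearly determines the mean of $f$ under every smooth mixture of product laws. We construct a law that is close to such a mixture, and that is also a mixture of laws admissible for sets $\cP$ on which $M_\cP[\varphi]$ is smaller. Our first lemma supplies the approximation, by Laplace's method.

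Let $S$ be a finite set and let $\Delta$ be the simplex of laws on $S$, with Lebesgue measure $dP$. Let $V$ be the space of signed measures on $S$ of total mass zero, and $k=\dim V$. Write $t_x$ for the empirical law of $x\in S^n$. For $P$ in the interior of $\Delta$, let $W_P$ be the Gaussian vector in $V$ with density proportional to $\exp(-\frac12\sum_y w(y)^2/P(y))$. It is the limit in law of $\sqrt n(t_x-P)$ under $P^n$.

\begin{lemma}\label{lem:mix}
Let $U$ be a closed ball in the interior of $\Delta$. Let $a(P,w,\delta)$ be smooth on $\Delta\times V\times[0,1]$ and vanish for $P\notin U$. Assume that $a$ and each of its partial derivatives are $O(e^{C|w|})$ on the set $\{P+\delta w\in\Delta\}$. Then there are smooth functions $b_0,b_1,b_2$ vanishing outside $U$, with $b_0(P)=E[a(P,W_P,0)]$, such that for $\delta=n^{-1/2}$ and all $x\in S^n$,
\[
\Big|\int\Big(a\big(P,\sqrt n(t_x-P),\delta\big)-\sum_{j=0}^2\delta^jb_j(P)\Big)P^n(x)\,dP\Big|\le C\delta^3\int P^n(x)\,dP .
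\]
\end{lemma}

\begin{proof}
With $t=t_x$ we have $P^n(x)=t^n(x)e^{-nD(t\|P)}$, where $D$ is the relative entropy. Let $U'$ be a slightly larger concentric ball, still in the interior of $\Delta$.

Suppose that $t\in U'$. The substitution $P=t-\delta w$ gives
\[
\int a\,P^n(x)\,dP=t^n(x)\,\delta^k\int_VF(t,w,\delta)\,dw,
\]
where $F=a(t-\delta w,w,\delta)\exp(-\delta^{-2}D(t\|t-\delta w))$, extended by zero when $t-\delta w\notin U$. By Taylor's formula,
\[
\delta^{-2}D(t\|t-\delta w)=\int_0^1(1-q)\sum_{y\in S}\frac{t(y)w(y)^2}{(t(y)-q\delta w(y))^2}\,dq .
\]
For $t\in U'$ and $t-\delta w\in U$, this function is smooth up to $\delta=0$, is at least $c|w|^2$, and has derivatives of polynomial growth in $w$. So every derivative of $F$ is $O(e^{C|w|-c|w|^2})$. Expanding in $\delta$, we get, uniformly on $U'$,
\[
\int_VF\,dw=A_0(t)+\delta A_1(t)+\delta^2A_2(t)+O(\delta^3).
\]
The $A_j$ are smooth and vanish outside $U$. Moreover $A_0(t)=J(t)E[a(t,W_t,0)]$, where $J>0$ is the smooth Gaussian normalizing constant.

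The same expansion holds for a smooth function $b(P)$ supported in $U$ in place of $a$, and its leading coefficient is $Jb$. We can therefore take $b_0=A_0/J$, and then choose $b_1$ and $b_2$ in turn so that the coefficients of $\delta$ and $\delta^2$ also cancel. The left side in the lemma is then at most $Ct^n(x)\delta^{k+3}$. Integration over $|w|\le c$ gives $\int P^n(x)\,dP\ge c\,t^n(x)\delta^k$, which settles this case.

If $t\notin U'$, Pinsker's inequality bounds the left side by $Ct^n(x)e^{C\sqrt n-cn}$. On the set $(1-\frac1n)t+\frac1n\Delta$ we have $P^n(x)\ge(1-\frac1n)^nt^n(x)$. Hence $\int P^n(x)\,dP\ge cn^{-k}t^n(x)$, and the claim follows again.
\end{proof}

The next lemma is a local form of the lower bound.

\begin{lemma}\label{lem:local}
Let $P_0$ be nondegenerate with finite support $S$, and let $O$ be a neighbourhood of $P_0$ in $\Delta$. Suppose that $f_n:S^n\to\R$ and $\gamma_n\ge0$ satisfy
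\begin{itemize}
\item[(i)] $f_n\le C_0$, and $P^n[f_n]\ge-C_0$ for all $P\in\Delta$, with a constant $C_0$;
\item[(ii)] $|\hE_\cP[f_n]-M_\cP[\varphi]|\le\gamma_n$ for all uncertainty sets $\cP\subset O$.
\end{itemize}
Then $\liminf_n n\gamma_n\ge\frac14\sum_j|\lambda_j(P_0)|$.
\end{lemma}

\begin{proof}
Write $\lambda_j=\lambda_j(P_0)$ and $\delta=n^{-1/2}$. The indices $j,l$ run from $1$ to $d-1$ unless we indicate otherwise.

\emph{Step 1: tilting a Gaussian.} Fix $\eta>0$. For each $j$ we choose an even smooth function $u_j$, with bounded derivatives of every order $\ge1$, such that the probability measure $\nu_j(ds)\propto e^{u_j(s)-s^2/2}ds$ satisfies
\begin{equation}\label{eq:tilt}
\lambda_j(v_j-1)-\lambda_j^+I_j\ge|\lambda_j|-\eta,\qquad v_j:=\int s^2d\nu_j,\quad I_j:=\int(u_j')^2d\nu_j .
\end{equation}
To see that this is possible, take $u_j(s)=\omega L^2\log\cosh(s/L)$ with $\omega<1$. As $L\to\infty$, dominated convergence gives $v_j\to1/(1-\omega)$ and $I_j\to\omega^2/(1-\omega)$. If $\lambda_j\le0$, the left side of (\ref{eq:tilt}) tends to $|\lambda_j|(1-\frac1{1-\omega})$, and we let $\omega\to-\infty$. If $\lambda_j>0$, it tends to $\lambda_j\omega$, and we let $\omega\uparrow1$. Put $u(s)=\sum_ju_j(s_j)$ for $s\in\R^{d-1}$.

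\emph{Step 2: the laws $Q_P$.} Fix $\eps>0$ and put $\alpha_j=\lambda_j^++\eps$. Choose the basis $e_j$ in (\ref{eq:coord}) to depend smoothly on $P$ near $P_0$, and to consist of eigenvectors at $P_0$. Write $H_{jl}=e_j^TD^2\varphi(m_P)e_l$ for $j,l\ge0$. Take a closed ball $U$ around $P_0$, interior to both $O$ and $\Delta$, on which every $P$ is nondegenerate and $(H_{jl})_{j,l\ge1}$ is within $\eps$ of $\operatorname{diag}(\lambda_j)$ in operator norm. All bounds below are uniform in $P\in U$.

For a function $\Phi(s,z)$, denote derivatives in $s_j$ and $z$ by subscripts and set
\[
\cA[\Phi]=\frac12\sum_{j,l}P[\psi\xi_j\xi_l]\,(\Phi_{jl}+\Phi_j\Phi_l)+\frac12\sum_j\alpha_j\Phi_j^2 .
\]
Define
\[
\Phi(s,z)=u(s)-\sigma^{-2}\big(z\,\cA[u](s)+\eps z+C_1z^3\big).
\]
We use it only for $|z|\le\sup_{P\in U}\max_S|\psi|$, where each of its derivatives of order $\ge1$ is bounded. There $|\cA[\Phi]-\cA[u]|\le C|z|$, with $C$ independent of $C_1$. Choose $C_1$ so that $C|z|\le\eps+3C_1z^2$. Since $\sigma^2\Phi_z=-\cA[u]-\eps-3C_1z^2$, we obtain
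\begin{equation}\label{eq:pde}
-2\eps-6C_1z^2\le\sigma^2\Phi_z+\cA[\Phi]\le0 .
\end{equation}

For $x\in S^n$ put $s_j=\delta\sum_i\xi_j(x_i)$ for $j\ge0$, and $z=\delta^2\sum_i\psi(x_i)$. Write $s=(s_1,\dots,s_{d-1})$ and $\xi=(\xi_1,\dots,\xi_{d-1})$. Let $Q_P$ be the exchangeable law
\[
Q_P(x)=Z_n(P)^{-1}e^{\Phi(s,z)}P^n(x),
\]
where $Z_n(P)$ is the normalizing constant.

\emph{Step 3: admissibility.} Under $Q_P$, the conditional law of $x_i$ given all the other coordinates is
\[
R(y)\propto P(y)\exp\Phi\big(s'+\delta\xi(y),\,z'+\delta^2\psi(y)\big),
\]
where $s',z'$ are the sums without their $i$th terms. Evaluating derivatives at $(s',z')$, we see that $R/P$ is proportional to
\[
1+\delta\sum_j\Phi_j\xi_j+\delta^2\Big(\Phi_z\psi+\frac12\sum_{j,l}(\Phi_{jl}+\Phi_j\Phi_l)\xi_j\xi_l\Big)+O(\delta^3).
\]
This function has $P$-mean $1+O(\delta^2)$. Recall that $P[\psi]=P[\psi\xi_j]=0$ and $P[\psi^2]=\sigma^2$. So, uniformly in the other coordinates,
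\[
|R-P|=O(\delta),\qquad R[\psi]=O(\delta^2),\qquad R[\xi_j]=\delta\Phi_j+O(\delta^2),
\]
and
\begin{equation}\label{eq:R}
R[\psi]+\frac12\sum_j\alpha_jR[\xi_j]^2=\delta^2\big(\sigma^2\Phi_z+\cA[\Phi]\big)+O(\delta^3).
\end{equation}
By (\ref{eq:pde}), every such $R$ belongs to the compact convex set
\[
\cP=\Big\{R\in\Delta:\ |R-P|\le C\delta,\ \ |R[\psi]|\le C\delta^2,\ \ R[\psi]+\tfrac12\textstyle\sum_j\alpha_jR[\xi_j]^2\le C\delta^3\Big\}.
\]
The conditional law of $x_i$ given the past is an average of such $R$. Thus $Q_P$ is admissible for $\cP$.

For $R\in\cP$, Taylor's formula and $(H_{jl})_{j,l\ge1}\le\operatorname{diag}(\alpha_j)$ give
\[
\varphi(m_R)=\varphi(m_P)+R[\psi]+\frac12\sum_{j,l}H_{jl}R[\xi_j]R[\xi_l]+O(\delta^3)\le\varphi(m_P)+C\delta^3 .
\]
For large $n$ we have $\cP\subset O$. So (ii) and (\ref{eq:rep}) imply
\begin{equation}\label{eq:Qf}
Q_P[f_n]\le\varphi(m_P)+\gamma_n+C\delta^3 .
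\end{equation}

\emph{Step 4: the classical correction overshoots under $Q_P$.} Let $\bar x$ be the sample mean and
\[
f^*(x)=\varphi(\bar x)-\frac1{2n}\tr\big(D^2\varphi(\bar x)\Sigma_{t_x}\big).
\]
With $w=\sqrt n(t_x-P)$, Taylor's formula and (\ref{eq:coord}) give
\begin{equation}\label{eq:fstar}
f^*=\varphi(m_P)+z+\frac{\delta^2}2\sum_{j,l\ge0}H_{jl}\,(s_js_l-\mathbf 1_{j=l})+O\big(\delta^3(1+|w|^3)\big).
\end{equation}
In particular $P^n[f^*]=\varphi(m_P)+O(\delta^3)$.

Under $P^n$, the vector $w$ has uniformly sub-Gaussian tails, and $|\Phi|\le C(1+|w|)$. Hence $c\le Z_n(P)\le C$, and each moment of $w$ under $Q_P$ is bounded. By the central limit theorem, $Z_n(P)\to Z:=E[e^{u(G)}]$, where $G$ is standard normal in $\R^{d-1}$. For the same reason, under $Q_P$ we have $z\to0$ in probability, and $(s_0,s)$ converges with all moments to $N(0,1)\otimes\nu_1\otimes\dots\otimes\nu_{d-1}$.

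By exchangeability, $Q_P[z]$ is the $Q_P$-mean of $R[\psi]$. So $nQ_P[z]$ is bounded, and (\ref{eq:pde}) and (\ref{eq:R}) give
\[
\liminf_n nQ_P[z]\ge-2\eps-\frac12\sum_j\alpha_jI_j .
\]
Put $G_n(P)=n(Q_P[f^*]-\varphi(m_P))$. By (\ref{eq:fstar}), $G_n$ is uniformly bounded. Since the $\nu_j$ are symmetric,
\begin{equation}\label{eq:G}
\begin{aligned}
\liminf_nG_n(P)&\ge\frac12\sum_j\big(H_{jj}(v_j-1)-\alpha_jI_j\big)-2\eps\\
&\ge\frac12\sum_j|\lambda_j|-d\eta-C_\eta\eps,
\end{aligned}
\end{equation}
where we used (\ref{eq:tilt}), and $C_\eta$ does not depend on $\eps$.

\emph{Step 5: averaging over $P$.} Let $\pi$ be a smooth probability density supported in $U$, and put $\mu=\int\pi(P)Z_n(P)Q_P\,dP$. Apply Lemma \ref{lem:mix} to
\[
a(P,w,\delta)=\pi(P)\exp\Phi\big(w[\xi],\,\delta w[\psi]\big).
\]
Here $b_0=Z\pi$. With $b=b_0+\delta b_1+\delta^2b_2$, we get
\[
\Big|\mu[f_n-f^*]-\int b(P)\,P^n[f_n-f^*]\,dP\Big|\le C\delta^3\int P^n\big[|f_n-f^*|\big]\,dP\le C\delta^3 .
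\]
The last step holds because $f^*$ is bounded and (i) gives $P^n[|f_n|]\le P^n[2C_0-f_n]\le3C_0$. By (ii) for singletons, $|P^n[f_n-f^*]|\le\gamma_n+C\delta^3$ on $U$. Therefore
\[
\mu[f_n-f^*]\ge-(Z+C\delta)\gamma_n-C\delta^3 .
\]
On the other hand, (\ref{eq:Qf}) gives
\[
\mu[f_n-f^*]\le\int\pi(P)Z_n(P)\Big(\gamma_n+C\delta^3-\frac{G_n(P)}n\Big)dP .
\]
Together these show that $(2Z+o(1))\,n\gamma_n\ge\int\pi Z_nG_n\,dP-C\delta$. By Fatou's lemma and (\ref{eq:G}),
\[
2\liminf_n n\gamma_n\ge\frac12\sum_j|\lambda_j|-d\eta-C_\eta\eps .
\]
Let $\eps\to0$ and then $\eta\to0$.
\end{proof}

We can now state the lower bound.

\begin{theorem}\label{thm:lower}
For every smooth $\varphi$,
\[
\liminf_{n\to\infty}n\beta_n(\varphi)\ge\kappa/4 .
\]
If $\kappa>0$, then $M_\cP[\varphi]$ has no unbiased estimator for any sample size $n$.
\end{theorem}

\begin{proof}
Let $P$ be nondegenerate. By Carath\'eodory's theorem, some finitely supported $P_0\in\cM$ has the same mean and covariance, and hence the same curvatures. Choose $f_n$ with worst-case bias at most $\gamma_n=\beta_n+n^{-2}$. The sequence $\gamma_n$ is bounded. Taking $\cP=\Delta$, for which $\hE_\cP[f_n]=\max_{S^n}f_n$, and then taking singletons, we obtain condition (i). Lemma \ref{lem:local} gives the inequality.

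Finally, $\beta_n$ is nonincreasing, since an estimator may ignore the last observation. So $\beta_n=0$ for one $n$ would force $\kappa=0$.
\end{proof}

The local form also applies to relative bias, with no prescribed bound on the data. For a real random variable $\zeta$ with uncertainty set $\cP$, the upper and lower variances \cite{Walley,LNZ} are
\[
\overline V=\max_{P\in\cP}\Var_P\zeta,\qquad \underline V=\min_{P\in\cP}\Var_P\zeta .
\]
Let $\overline\rho_n$ be the infimum of all $\rho$ for which some $f\in C(\R^n)$ satisfies $|\hE_\cP[f]-\overline V|\le\rho\overline V$ for every uncertainty set $\cP$ on every compact interval. Define $\underline\rho_n$ in the same way, using $-\hE_\cP[-f]$ and $\underline V$.

\begin{proposition}\label{prop:bessel}
For $n\ge2$, the estimators
\[
\frac1{n-\frac12}\sum_{i=1}^n(\zeta_i-\bar\zeta_n)^2\quad\text{of }\overline V
\qquad\text{and}\qquad
\frac{n-1}{n-\frac12}\,(\zeta_n-\bar\zeta_{n-1})^2\quad\text{of }\underline V
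\]
have relative bias at most $1/(2n-1)$. This is asymptotically optimal: $\overline\rho_n\sim\underline\rho_n\sim1/(2n)$.
\end{proposition}

\begin{proof}
Put $X=(\zeta,\zeta^2)$ and $\varphi(y)=y_2-y_1^2$, so that $\Var_P\zeta=\varphi(m_P)$. The sum of squares equals $n\varphi(\bar X_n)$. Since $\varphi$ is concave, its mean under any admissible law is at most $n\overline V$. Its mean under a suitable product law is $(n-1)\overline V$.

Conditioning on the past shows that the mean of $(\zeta_n-\bar\zeta_{n-1})^2$ under any admissible law is at least $\underline V$. Under a suitable product law it is $\frac n{n-1}\underline V$. In both cases, the upper or lower expectation of the estimator lies between $\frac{2n-2}{2n-1}$ and $\frac{2n}{2n-1}$ times the parameter.

For optimality, we compute the curvature. Writing $e^{(1)}$ for the first coordinate of $e$, we have by (\ref{eq:coord})
\begin{equation}\label{eq:var}
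\lambda_1(P)=-2\big(e_1^{(1)}\big)^2=-2\Var_P\zeta+2\big(e_0^{(1)}\big)^2,\qquad e_0^{(1)}=\sigma^{-1}P\big[(\zeta-P[\zeta])^3\big].
\end{equation}
For $P_0$ uniform on $\{-1,0,1\}$, this gives $|\lambda_1|=2\Var_{P_0}\zeta$. Suppose that estimators $f_n$ of $\overline V$ have relative bias at most $\rho_n\le1$. They satisfy (i), as in the proof of Theorem \ref{thm:lower}, and they satisfy (ii) with $\gamma_n=\rho_n\sup_{P\in O}\Var_P\zeta$. Applying Lemma \ref{lem:local} and shrinking $O$, we get $\liminf n\rho_n\ge\frac12$. For $\underline V$, apply the same argument to $-f_n$ and $-\varphi$.
\end{proof}

\begin{remark}
Without smoothness, no estimator need improve on the rate $n^{-1/2}$ of \cite{Song,HLL}. Take $K=\{-1,1\}$ and $\varphi(y)=-|y|$, and let $P_y$ be the law with mean $y$. If $f$ has worst-case bias $\beta$, then $g=\beta-f\ge0$ and $|y|\le P_y^n[g]\le|y|+2\beta$. Put $y=n^{-1/2}$ and $y'=2y/(1+y^2)$, so that $P_y(x)^2=(1+y^2)P_{y'}(x)P_0(x)$ for $x=\pm1$. The Cauchy--Schwarz inequality gives $y^2\le4e\beta(y+\beta)$. Hence $\beta_n\ge1/(13\sqrt n)$.
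\end{remark}

\section{General estimator}

Our estimator splits the Hessian of $\varphi$ into three parts. The convex part is replaced by a tangent plane fitted to earlier data, and the concave part is evaluated at the mean of later data. This resembles the max-min formula for the upper covariance in \cite{LNZ}. The third part involves the direction normal to the level set. We remove it by stopping the sample at a suitable random time, as in inverse sampling (Haldane \cite{Haldane}), and by using Wald's identities \cite{Wald}. The total sample size remains $n$.

\begin{lemma}\label{lem:split}
Assume that $\nabla\varphi\ne0$ on $\co K$. For each $\eps>0$ and $P\in\cM$, there are $\ell\in\R^d$, $\theta\in(0,1)$, and continuous maps $A,B$ from $\R^d$ to the positive semidefinite matrices, such that
\begin{gather}
D^2\varphi=A-B+\nabla\varphi\,\ell^T+\ell\,\nabla\varphi^T\quad\text{on }\R^d,\label{eq:split}\\
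\frac{\tr(A(m_P)\Sigma_P)}{\theta}+\frac{\tr(B(m_P)\Sigma_P)}{1-\theta}<\bar\kappa+\eps .\label{eq:cost}
\end{gather}
\end{lemma}

\begin{proof}
First let $\Sigma=\Sigma_P$ be invertible, and take $e_1,\dots,e_{d-1}$ to be eigenvectors. With $H=D^2\varphi(m_P)$, put
\[
e=\frac{\Sigma p}{p^T\Sigma p},\qquad \ell=He-\tfrac12(e^THe)\,p,\qquad A_\pm=\sum_{j\ge1}\lambda_j^\pm\,\Sigma^{-1}e_je_j^T\Sigma^{-1}.
\]
Testing on the basis $e,e_1,\dots,e_{d-1}$ shows that $H=A_+-A_-+p\ell^T+\ell p^T$. Also $\tr(A_\pm\Sigma)=\kappa_\pm(P)$. Let
\[
\mathcal E(y)=D^2\varphi(y)-A_++A_--\nabla\varphi(y)\ell^T-\ell\nabla\varphi(y)^T,
\]
and put $A=A_++\mathcal E^+$ and $B=A_-+\mathcal E^-$, using the positive and negative parts of a symmetric matrix. Then (\ref{eq:split}) holds. Since $\mathcal E(m_P)=0$, (\ref{eq:cost}) follows from
\[
\inf_{0<\theta<1}\Big(\frac a\theta+\frac b{1-\theta}\Big)=(\sqrt a+\sqrt b)^2,\qquad a,b\ge0.
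\]

If $\Sigma_P$ is singular, fix $P^*\in\cM$ with invertible covariance, and carry out this construction at $P_\eta=(1-\eta)P+\eta P^*$. The quantities $m,\Sigma,p$ change by $O(\eta)$, and $\Sigma_{P_\eta}\ge(1-\eta)\Sigma_P+\eta\Sigma_{P^*}$. The vector $e$ stays bounded as $\eta\to0$. This is clear if $\Sigma_P\nabla\varphi(m_P)\ne0$. Otherwise the numerator of $e$ is $O(\eta)$ and its denominator is at least $c\eta$. Thus $\ell$ stays bounded, and $\mathcal E(m_P)=O(\eta)$. The two traces in (\ref{eq:cost}) are therefore at most $\kappa_\pm(P_\eta)/(1-\eta)+O(\eta)$, and it suffices to take $\eta$ small.
\end{proof}

\begin{theorem}\label{thm:upper}
For every smooth $\varphi$ we have $\beta_n(\varphi)=O(1/n)$. If $\nabla\varphi\ne0$ on $\co K$, then
\[
\limsup_{n\to\infty}n\beta_n(\varphi)\le\bar\kappa/4,
\]
so that (\ref{eq:main}) holds. If, in addition, $\varphi$ is quasi-convex or quasi-concave on $\co K$, then
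\[
\lim_{n\to\infty}n\beta_n(\varphi)=\frac14\sup_P\sum_{j=1}^{d-1}|\lambda_j(P)| .
\]
\end{theorem}

\begin{proof}
Assume first that $\nabla\varphi\ne0$ on $\co K$, and fix $\eps\in(0,\frac12)$. Condition (\ref{eq:cost}) is open in $P$, and $\cM$ is compact. So there are finitely many quadruples $(\ell,\theta,A,B)_k$ satisfying (\ref{eq:split}), and a continuous partition of unity $(\pi_k)$ on $\cM$, such that the $k$th quadruple satisfies (\ref{eq:cost}) wherever $\pi_k>0$. Constants below may depend on $\eps$, and $n$ is large.

\emph{Step 1: the estimator.} Fix $k$. Divide the sample into three consecutive blocks, of sizes
\[
n_0=\lceil n^{3/4}\rceil,\qquad n_1=\lceil\theta n\rceil,\qquad n_2=n-n_0-n_1 .
\]
Let $\hat P$ be the empirical law of the first block and $r$ its mean. Let $r+a$ be the mean of the second block. Write the third block as $r+Y_1,\dots,r+Y_{n_2}$. With $A=A(r)$ and $B=B(r)$, put
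\[
h(y)=\varphi(r+y)-\varphi(r),\qquad \chi(y)=1-\ell\cdot y,\qquad q(y)=\nabla\varphi(r)\cdot y+\tfrac12y^T(A-B)y .
\]
By (\ref{eq:split}), $h(y)=q(y)+(\nabla\varphi(r)\cdot y)(\ell\cdot y)+O(|y|^3)$. So there is a constant $L$ such that, whenever $r$ and $r+y$ lie in $\co K$,
\begin{equation}\label{eq:taylor}
|h(y)\chi(y)-q(y)|\le L|y|^3,\qquad |h(y)|\le L .
\end{equation}
The function
\[
g(y)=q(y)-\tfrac12(y-a)^TA(y-a)-(L+1)|y|^3
\]
is concave, because the terms $y^TAy$ cancel. By (\ref{eq:taylor}), $g(y)\le h(y)\chi(y)-|y|^3$ for $r+y\in\co K$.

Let $N$ belong to the interval $J_k=[(1-\eps)n_2-1,\,(1-\eps)n_2]$. Let $\tau$ be the first $j$ with $\sum_{i\le j}\chi(Y_i)\ge N$, or $\tau=n_2$ if there is none. Define
\[
\bar Y=\frac1\tau\sum_{i\le\tau}Y_i,\qquad T=\frac\tau N\chi(\bar Y),\qquad
F_{k,N}=\varphi(r)+\frac\tau N\,g(\bar Y)-L(1-T)^+ .
\]
Since the $\chi(Y_i)$ are bounded, we always have $c\le\tau/N\le C$, $T\le1+C/n$ and $|F_{k,N}|\le C$. Our estimator is
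\[
f=\sum_k\pi_k(\hat P)\int_{J_k}F_{k,N}\,dN .
\]
At any given sample, $\tau$ is locally constant for all but finitely many $N$. So $f$ is continuous, by dominated convergence.

\emph{Step 2: the bias from above.} Let $Q$ be admissible for $\cP$, and let $E$ denote expectation under $Q$ given the first two blocks. Put $y^*=E[\tau\bar Y]/E[\tau]$. The event $\{\tau\ge i\}$ is determined by the observations before $Y_i$. Hence $r+y^*$ is a weighted average of conditional means, and it belongs to the compact convex set $\{m_P:P\in\cP\}$. Also $E[T]=\chi(y^*)E[\tau]/N$.

Jensen's inequality with the weight $\tau/E[\tau]$ gives
\[
E\Big[\frac\tau Ng(\bar Y)\Big]\le\frac{E[\tau]}Ng(y^*)\le h(y^*)E[T]-c|y^*|^3 .
\]
Next, since $|h(y^*)|\le\min(L,C|y^*|)$ and $T\le1+C/n$,
\[
h(y^*)\,(E[T]-1)\le L\,E[(1-T)^+]+C|y^*|/n .
\]
Consequently
\[
E[F_{k,N}]\le\varphi(r+y^*)+C|y^*|/n-c|y^*|^3\le M_\cP[\varphi]+Cn^{-3/2}.
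\]
The weights $\pi_k(\hat P)$ depend only on the first block. So (\ref{eq:rep}) gives
\begin{equation}\label{eq:above}
\hE_\cP[f]\le M_\cP[\varphi]+Cn^{-3/2}.
\end{equation}

\emph{Step 3: the bias from below.} Let $P\in\cM$, and let $E$ now denote expectation under $P^n$ given the first block. Put $y=m_P-r$ and $W=\sum_{i\le\tau}(Y_i-y)$, so that $\bar Y=y+W/\tau$. Wald's identities and Burkholder's inequality give
\[
E[W]=0,\qquad E[W^TBW]=E[\tau]\tr(B\Sigma_P),\qquad E[|W|^3]\le Cn^{3/2}.
\]
The vector $a$ is conditionally independent of $(\tau,W)$, and $E[(y-a)^TA(y-a)]=\tr(A\Sigma_P)/n_1$.

Suppose that $|\ell\cdot y|\le\eps/2$; this fails with probability at most $Ce^{-cn_0}$. Then the mean of $\chi(Y_i)$ is within $\eps/2$ of $1$. By Hoeffding's inequality, we have $T\ge1$ and $\tau\ge(1-\eps)N$ outside an event of conditional probability at most $Ce^{-cn}$. In particular $\chi(y)E[\tau]/N=E[T]=1+O(1/n)$, and (\ref{eq:taylor}) gives
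\[
\frac{E[\tau]}Nq(y)=h(y)+O\big(|y|/n+|y|^3\big).
\]
Expand the quadratic part of $g$ around $y$, and use $\tau\le n_2$. We obtain
\begin{align*}
E[F_{k,N}]&=\varphi(r)+\frac{E[\tau]}N\Big(q(y)-\frac{\tr(A\Sigma_P)}{2n_1}\Big)-E\Big[\frac{W^TBW}{2N\tau}\Big]+O\big(|y|^3+n^{-3/2}\big)\\
&\ge\varphi(m_P)-\frac1{2(1-\eps)^3}\Big(\frac{\tr(A\Sigma_P)}{n_1}+\frac{\tr(B\Sigma_P)}{n_2}\Big)-C\Big(\frac{|y|}n+|y|^3+n^{-3/2}\Big).
\end{align*}

Now average over the first block. The mean of $|y|^3$ is $O(n^{-9/8})$, and the means of $|y|$ and $\|\Sigma_{\hat P}-\Sigma_P\|$ are $O(n^{-3/8})$. When $\pi_k(\hat P)>0$, inequality (\ref{eq:cost}) holds at $\hat P$. Hence, uniformly in $P$,
\begin{equation}\label{eq:below}
P^n[f]\ge\varphi(m_P)-\frac{D_\eps+o(1)}n,\qquad D_\eps:=\frac{\bar\kappa+\eps}{2(1-\eps)^3}.
\end{equation}

\emph{Step 4: conclusion.} We have $\hE_\cP[f]\ge P^n[f]$ for all $P\in\cP$. By (\ref{eq:above}) and (\ref{eq:below}), the estimator $f+D_\eps/(2n)$ has worst-case bias at most $(D_\eps+o(1))/(2n)$. Letting $\eps\to0$ gives $\limsup n\beta_n\le\bar\kappa/4$.

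If $\varphi$ is quasi-concave, it has no strict local minimum along any line through an interior point of $\co K$. So all its curvatures are nonpositive, and $\bar\kappa=\kappa$. The quasi-convex case is symmetric. Theorem \ref{thm:lower} then gives the limit.

For a general smooth $\varphi$, use the single quadruple $\ell=0$, $\theta=\frac12$, $A=(D^2\varphi)^+$, $B=(D^2\varphi)^-$. The left side of (\ref{eq:cost}) is bounded on $\cM$, so the same steps give $\beta_n=O(1/n)$.
\end{proof}

We finish with the constants for the variance and the covariance.

\begin{proposition}
For data in $[0,1]$, the least bias satisfies $n\beta_n\to\frac18$, both for the upper variance and for the lower variance. For data $(\zeta,\zeta')$ in $[0,1]^2$ and the upper covariance $\max_{P\in\cP}\operatorname{Cov}_P(\zeta,\zeta')$,
\[
\tfrac18\le\liminf_n n\beta_n\le\limsup_n n\beta_n\le\tfrac14,
\]
whereas the sample covariance has worst-case bias at least $c/\sqrt n$.
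\end{proposition}

\begin{proof}
For the variance, $\varphi(y)=y_2-y_1^2$ is concave and has no critical point. By (\ref{eq:var}), $|\lambda_1(P)|\le2\Var_P\zeta\le\frac12$. Symmetric laws on $\{0,\frac12,1\}$ with a small mass at $\frac12$ approach this value. So $\kappa=\frac12$ for both $\varphi$ and $-\varphi$, and Theorem \ref{thm:upper} applies.

For the covariance, take $X=(\zeta,\zeta',\zeta\zeta')$ and $\varphi(y)=y_3-y_1y_2$. Put $v=(e_1^{(1)},e_2^{(1)})$ and $v'=(e_1^{(2)},e_2^{(2)})$. The curvatures are $-v\cdot v'\pm|v||v'|$. By (\ref{eq:coord}),
\[
\kappa_+(P)+\kappa_-(P)=2|v||v'|\le2\sqrt{\Var_P\zeta\,\Var_P\zeta'}\le\tfrac12 .
\]
Equality holds for two independent fair coins, since $\psi=(\zeta-\frac12)(\zeta'-\frac12)$ is then uncorrelated with $\zeta$ and $\zeta'$. So $\kappa=\frac12$ and $\bar\kappa\le1$, and (\ref{eq:main}) gives the two bounds.

For the last claim, let $\cP$ consist of all laws under which $\zeta$ is a fair coin independent of $\zeta'$. Its upper covariance is $0$. Put $k=\lfloor n/2\rfloor$ and $S_k=\sum_{i\le k}(\zeta_i-\frac12)$. The choice $\zeta_i'=\mathbf 1\{i>k,\ S_k<0\}$ is admissible. Under it, the sample covariance
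\[
\frac1n\sum_i(\zeta_i-\tfrac12)\zeta_i'-(\bar\zeta_n-\tfrac12)\bar\zeta_n'
\]
has mean $(n-k)n^{-2}E[S_k^-]\ge c/\sqrt n$ for $n\ge2$.
\end{proof}

\end{document}
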